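# The exact boundary for identifying partial effects in varying coefficient quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a linear quantile model holds over a continuum of levels, a covariate may act on only part of the response distribution. Existing selection guarantees require its coefficient function to reach a height of order at least $n^{-1/2}$. We determine, with the exact constant, how weak such a partial effect can be. Consider an effect $\beta_j$ confined to a short interval of length $\delta$, with $p$ candidate covariates and $d$ other relevant covariates that are continuously distributed. For the designs specified below, identification becomes possible precisely when $nI\int\beta_j'(\tau)^2d\tau$, where $I$ is a local information, exceeds
$$2\log(p/\delta)+d\log_+\{1/(n\delta^2)\}.$$
One selector attains this boundary without knowing the location, width or shape of the effect. It finds effects of height $n^{-1}$, up to logarithms, and improves on check loss information criteria by a power of $n$. The second term is a phase transition: the other coefficient functions are free when $\delta\ge n^{-1/2}$, and below that width each carries an unavoidable cost. We also obtain the boundary when the other relevant covariates have an arbitrary joint distribution.

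**Keywords:** Bayesian information criterion; Detection boundary; Multiscale inference; Partial effects; Quantile regression

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) allows the effect of a covariate to depend on the quantile level. In particular, the effect may be *partial*, vanishing outside some impact range of levels. An analysis at a few preselected levels can overlook such a covariate entirely.

For this reason, Peng et al. (2014) proposed selecting variables over an interval of levels. Zheng and Peng (2017) proved consistency of a BIC that integrates the logarithm of the check loss over the interval. Zheng et al. (2015) treated high-dimensional covariates, building on Belloni and Chernozhukov (2011), and the integrated criterion remains in use (Jacobson et al., 2026). These guarantees concern coefficient functions whose height is of order at least $n^{-1/2}$. They leave two questions open.

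1. What is the weakest partial effect that any procedure can identify?
2. Can it be identified as easily as if the other coefficient functions were known?

We answer both. The strength of a narrow partial effect is measured by the energy $\int\beta_j'^2$, whereas the integrated BIC responds to $\int\beta_j^2$ and a levelwise BIC to $\sup\beta_j^2$. For an impact range of length $\delta$, these two criteria need samples larger than necessary by factors $\delta^{-2}$ and $\delta^{-1}$, up to logarithms.

The answer to the second question changes at $\delta=n^{-1/2}$. A narrow effect disturbs the distribution of its covariate within a thin layer between two quantile hyperplanes. Regression quantiles determine the orientation of that layer only to order $n^{-1/2}$. A thinner layer must be searched for, and we show that no procedure can avoid paying for the search.

Several of our tools come from other problems. Penalties of the form $2\log(1/\delta)$ go back to Dümbgen and Spokoiny (2001). Dümbgen and Walther (2008) developed such calibrations for densities, and Rohde (2011) for two-sample problems. Arias-Castro et al. (2005) studied the detection of thin geometric objects in noise. Our statistic is a localized relative of regression rank score statistics (Gutenbrunner and Jurečková, 1992; Park and He, 2017), and it residualizes the covariate as in Shah and Peters (2020). The lower bound uses a truncated second moment, as in Ingster et al. (2010). Its several simultaneous truncations recall the generalized random energy model (Derrida, 1985). What is new here is the identification boundary for the quantile model, including the exact cost of the unknown coefficient functions.

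Section 2 introduces the selector and its guarantees. Section 3 gives the matching lower bound and the comparison with BIC. Section 4 works out examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 A multiscale selector for varying coefficient quantile regression

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z)$, where $Z\in[-1,1]^p$. Put $X=(1,Z^\top)^\top$ and $\mathcal X=\{1\}\times[-1,1]^p$. The model is
$$Q_Y(\tau\mid X)=X^\top\beta(\tau),\qquad \tau\in\Delta=(\tau_L,\tau_U),\tag{1}$$
where $0<\tau_L<\tau_U<1$ are fixed and $\beta=(\beta_0,\dots,\beta_p)^\top$. Both $p$ and the distribution may change with $n$. The target is
$$S_T=\{j\ge1:\beta_j(\tau)\ne0\text{ for some }\tau\in\Delta\}.$$
We suppose that a fixed bound $s\ge|S_T|$ is available.

Write $P_n$ for the sample average, $\|\cdot\|$ for the Euclidean norm and $\log_+=\max(\log,0)$. Set
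$$\ell=\log n,\qquad K=\lceil\log\ell\rceil,\qquad r_n=\ell/\sqrt n,$$
$$\Delta_n=[\tau_L+1/\ell,\ \tau_U-1/\ell],\qquad \lambda(\delta)=\log_+\{1/(\delta\sqrt n)\}.$$

Let $\mu_j=E(Z_j\mid Z_{-j})$ and $\tilde Z_j=Z_j-\mu_j$. We use an independent auxiliary sample of at least $\ell$ copies of $Z$. Setting aside $o(n)$ observations for this purpose does not change our constants. The auxiliary sample supplies estimates $\hat\mu_j(z_{-j})\in[-1,1]$.

It also supplies, for each set $S$ of covariates, a family $\mathcal V_S$ of *flats*, that is, affine subspaces of $\mathbb R^S$. The family consists of $\mathbb R^S$ and the affine hulls of at most $|S|$ of the first $\lceil\ell\rceil$ auxiliary vectors $Z_S$. Proper flats matter only when the distribution of $Z_S$ charges a hyperplane, as it does for discrete covariates.

**The pilot.** For $\tau\in\Delta_n$, let $\hat\beta(\tau)$ minimize $P_n\rho_\tau(Y-X^\top b)$ over vectors $b$ with at most $s$ nonzero slopes, where $\rho_\tau(t)=t(\tau-1\{t<0\})$. Define
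$$\hat S_0=\{j\ge1:\sup\nolimits_{\Delta_n}|\hat\beta_j|>r_n\}.$$

**The search.** A *probe* for covariate $j$ consists of:

- an interval $[a,a+\delta]\subset\Delta_n$ with $\delta\ge\ell^2/n$, divided at the levels $\tau_k=a+k\delta/K$;
- a set $S\not\ni j$ of at most $s$ covariates, and a flat $V\in\mathcal V_S$;
- a polynomial $\psi(t,z_S)$ of degree at most $K$, with coefficients in $[-K,K]$;
- vectors $A_0,\dots,A_K$, supported on $\{0\}\cup S$, such that
$$\|A_k-\hat\beta(\tau_k)\|\le Kr_n,\qquad \|A_k-A_0\|\le K\delta.\tag{2}$$

For each probe, define
$$g(y,x)=1\{z_S\in V\}\sum_{k=1}^K\psi(k/K,z_S)\Big[1\{y\le x^\top A_k\}-1\{y\le x^\top A_{k-1}\}-\frac{\delta}{K}\Big],$$
$$\xi=(Z_j-\hat\mu_j)\,g(Y,X),\qquad R=\frac{n(P_n\xi)^2}{\max(P_n\xi^2,\ \delta/K)},$$
and the penalty
$$\mathrm{pen}=2\log(p/\delta)+2\lambda(\delta)\dim V+2|S\setminus\hat S_0|\log p+\ell^{2/3}.\tag{3}$$
The selected model is
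$$\hat S=\hat S_0\cup\{j:R>\mathrm{pen}\text{ for some probe for }j\}.$$

The first term of (3) pays for choosing a covariate and a location. The second pays for the orientation of the layer. The third pays for covariates that tilt the layer but were missed by the pilot. The last term absorbs lower order errors.

### 2.1 Technical conditions

Let $L\ge1$ be a constant, which need not be known.

**C1.** We have $p\le n^L$ and $|S_T|\le s$. Also $E(X^\top v)^2\ge\|v\|^2/L$ whenever $v$ has at most $2s$ nonzero slopes.

**C2.** For all $x\in\mathcal X$ and $u<\tau$ in $\Delta$,
$$(\tau-u)/L\le x^\top\{\beta(\tau)-\beta(u)\}\le L(\tau-u).$$

**C3.** With probability tending to one, $\max_j\|\hat\mu_j-\mu_j\|_{L^2}\le n^{-1/4}/\ell$.

C2 bounds the conditional density above and below on the modeled range, throughout the cube. It makes $\beta$ Lipschitz but does not require a continuous density. C3 concerns only the covariates. It holds for a known design, for independent covariates, and when each $\mu_j$ is linear in a bounded number of covariates. For fixed $p$, it also holds when the $\mu_j$ have Hölder smoothness above $(p-1)/2$.

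### 2.2 Asymptotic properties

Our first result makes no assumption on the shape of an effect.

**Theorem 1.** *Under C1–C3, there is a constant $C_0=C_0(s,L)$ such that the following hold with probability tending to one.*

*(i) $\hat S\subset S_T$.*

*(ii) $\hat S$ contains every $j$ with $\sup_{\Delta_n}|\beta_j|>2r_n$.*

*(iii) $\hat S$ contains every $j$ with $E\tilde Z_j^2\ge1/L$ for which some $a,b\in\Delta_n$ satisfy*
$$|b-a|\ge\frac{\ell^2}{n},\qquad \beta_j(a)=0,\qquad \beta_j(b)^2\ge C_0|b-a|\frac{\log n}{n}.$$

Thus the required height decreases with the distance to a level at which the covariate has no effect.

To obtain the exact constant, we describe the effect more closely. Fix $\epsilon_0>0$ and a nonzero Lipschitz function $h$ that vanishes outside $(0,1)$. The covariate $j$, location $a$, width $\delta\ge\ell^3/n$ and height $m>0$ may depend on $n$. Suppose $[a,a+\delta]\subset\Delta_n$ and $U=[a-\epsilon_0\delta,\ a+(1+\epsilon_0)\delta]\subset\Delta$.

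**P1.** $\beta_j(\tau)=m\,h\{(\tau-a)/\delta\}$ for $\tau\in U$.

**P2.** There is a set $S\subset S_T\setminus\{j\}$ of fixed size such that $\sup_U|\beta_{j'}|\le\min(\delta/\ell,2r_n)$ for every covariate $j'\notin S\cup\{j\}$.

**P3.** For a fixed positive $C^1$ function $f$,
$$x^\top\beta'(a+\delta t)-1/f(t,z_S)\to0,$$
uniformly over almost all $t\in[-\epsilon_0,1+\epsilon_0]$ and all $x\in\mathcal X$ with $x_j=0$.

Here $S$ contains the other covariates that are active near the impact range, and $f$ is the limiting conditional density there. Let $d_0$ be the number of $j'\in S$ with $\sup_{\Delta_n}|\beta_{j'}|\le2r_n$. For a flat $V\subset\mathbb R^S$, put
$$J(V)=E\Big[\tilde Z_j^2\,1\{Z_S\in V\}\int_0^1\{\partial_t(fh)(t,Z_S)\}^2dt\Big].\tag{4}$$

**Theorem 2.** *Assume C1–C3, P1–P3 and $E\tilde Z_j^2\ge1/L$. Fix $\epsilon>0$. Suppose that some flat $V=V_n$ satisfies $J(V)\ge\epsilon$ and*
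$$\frac{nm^2}{\delta}J(V)\ge(1+\epsilon)\{2\log(p/\delta)+2\lambda(\delta)\dim V+2d_0\log p+\ell^{2/3}\}.\tag{5}$$
*Then $\Pr(j\in\hat S)\to1$.*

Consequently $\Pr(\hat S=S_T)\to1$ if each relevant covariate is covered by Theorem 1(ii), Theorem 1(iii) or Theorem 2.

If $f$ does not depend on $t$, as happens when $\delta\to0$ and the other coefficients are smooth, the left side of (5) equals
$$nI(V)\int_U\beta_j'(\tau)^2d\tau,\qquad I(V)=E[\tilde Z_j^2f^2\,1\{Z_S\in V\}].\tag{6}$$

## 3 The identification boundary

We now show that (5) cannot be improved, even around a single known model.

Let $W=(Z_1,\dots,Z_d)$ have any fixed distribution $\nu$ that is not concentrated on a hyperplane, and let $d<p\le n^L$. Given $W$, let $Z_{d+1},\dots,Z_p$ be independent draws from a fixed conditional distribution with positive variance and with mean affine in $W$. Let $\beta^\circ$ be any fixed $C^3$ coefficient function that satisfies C2 and has true model $\{1,\dots,d\}$. It may be heteroscedastic.

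Fix a nonzero $C^2$ function $h$ that vanishes outside $(0,1)$. Suppose $\delta\to\delta_\infty\ge0$ and $[a_0,a_0+\delta_\infty]\subset\Delta$. Choose a smooth function $\chi$ with compact support in $\Delta$ that equals one near this interval. For
$$\omega=(j,a,\gamma),\qquad j>d,\qquad a\in[a_0,a_0+1/\ell],\qquad \|\gamma\|_\infty\le\varrho:=1/(\ell\sqrt n),$$
let $P_\omega$ be the model
$$Q_\omega(\tau\mid X)=X^\top\beta^\circ(\tau)+\chi(\tau)W^\top\gamma+m\,h\Big(\frac{\tau-a}{\delta}\Big)\tilde Z_j.\tag{7}$$
Write $P_0$ for the model $\beta^\circ$. Quantiles outside $\Delta$ are the same under $P_0$ and $P_\omega$.

Since $\tilde Z_j$ is linear in $X$, (7) is of the form (1). If $m=o(\delta)$, it satisfies C2 with constant $2L$ for large $n$. It also satisfies P1–P3 with
$$S=\{1,\dots,d\},\qquad d_0=0,\qquad f(t,w)=1/\{x^\top\beta^{\circ\prime}(a_0+\delta_\infty t)\}.$$
Define
$$\mathcal B_n=\inf_V\frac{2\log(p/\delta)+\dim V\cdot\log_+\{1/(n\delta^2)\}}{J(V)},\tag{8}$$
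where the infimum is over flats $V\subset\mathbb R^d$ with $J(V)>0$.

**Theorem 3.** *Suppose $\delta\ge\ell^3/n$ and $p/\delta\ge n^\kappa$ for some $\kappa>0$. If $nm^2/\delta\le(1-\epsilon)\mathcal B_n$ for a fixed $\epsilon\in(0,1)$, then the total variation distance between $P_0^n$ and the uniform mixture of the $P_\omega^n$ tends to zero.*

*In particular, any selector that is consistent under $P_0$ omits the relevant covariate $j$ with probability tending to one along some sequence of models (7). This holds even if the covariate distribution, $\beta^\circ$, $h$, $m$ and $\delta$ are known.*

**Corollary 1.** *In this setting, let $\delta\ge\ell^3/n$, $p/\delta\ge n^\kappa$, $m=o(\delta)$ and $s>d$, and assume C3. Consider the family consisting of $P_0$ and all the $P_\omega$.*

*(i) If $nm^2/\delta\ge(1+\epsilon)\mathcal B_n$, then $\Pr(\hat S=S_T)\to1$ uniformly over the family.*

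*(ii) If $nm^2/\delta\le(1-\epsilon)\mathcal B_n$, then no selector is uniformly consistent over the family.*

If $\nu$ charges no hyperplane, only $V=\mathbb R^d$ enters (8). For $\delta\to0$, (6) then gives the boundary
$$nI\int\beta_j'(\tau)^2d\tau\ \sim\ 2\log(p/\delta)+d\log_+\{1/(n\delta^2)\},\qquad I=I(\mathbb R^d).\tag{9}$$

The last term is the cost of not knowing $\gamma$, although $\gamma=o(n^{-1/2})$. If $\gamma$ were revealed, one could fix $A_k=\beta^\circ(\tau_k)+\gamma$, with $\gamma$ placed in the slopes of $W$. The count in Lemma 2 below would then lose its orientation factor, and the last term would disappear. Hence, for $d\ge1$ in (9), the performance of this oracle is attainable to first order exactly when $\delta\ge n^{-1/2-o(1)}$.

Check loss criteria fall well short of this boundary. Let $\hat\sigma(S,\tau)$ be the minimum average check loss of model $S$ at level $\tau$, and let $\Delta_0\subset\Delta$ be a fixed compact interval. The criterion
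$$\int_{\Delta_0}\log\hat\sigma(S,\tau)\,d\tau+\phi_n|S|\tag{10}$$
with $\phi_n=\log n/n$ is the model selection BIC of Zheng and Peng (2017).

**Proposition 1.** *Assume C1 and C2, and let $j\in S_T$ satisfy $\sup_\Delta|\beta_j|\to0$. Then, uniformly in $\tau\in\Delta_0$,*
$$0\le\log\hat\sigma(S_T\setminus\{j\},\tau)-\log\hat\sigma(S_T,\tau)\le C\beta_j(\tau)^2+O_p(1/n).$$

Suppose $n\phi_n\to\infty$. If $\int\beta_j^2=o(\phi_n)$, the probability that (10) selects $S_T$ therefore tends to zero. If $\sup\beta_j^2=o(\phi_n)$, then with probability tending to one the levelwise criterion prefers $S_T\setminus\{j\}$ to $S_T$ at every level.

## 4 Examples

### 4.1 Narrow impact ranges

The table gives the smallest usable width for each rule, ignoring logarithms. The first two rows are necessary conditions from Proposition 1. The last row follows from Theorem 1.

| Rule | Requirement | $m\asymp\delta$ | $m\asymp\delta^2$ |
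|---|---|---|---|
| Integrated BIC | $m^2\gtrsim1/(n\delta)$ | $n^{-1/3}$ | $n^{-1/5}$ |
| Levelwise BIC | $m^2\gtrsim1/n$ | $n^{-1/2}$ | $n^{-1/4}$ |
| Proposed selector | $m^2\gtrsim\delta/n$ | $n^{-1}$ | $n^{-1/3}$ |

The case $m\asymp\delta$ corresponds to Lipschitz coefficients. When $m\asymp\delta^2$ in (7), the conditional densities are also uniformly Lipschitz on compact parts of the modeled range. The gain therefore persists under the smoothness assumed by Zheng and Peng (2017).

### 4.2 An impact range of fixed length

Let $\delta$ be fixed, let $p$ be a positive power of $n$, and let $\beta^\circ$ be a location model. Write $D(\tau)$ for $\beta_j(\tau)$ times the error density at its $\tau$th quantile. The boundary is
$$nE\tilde Z_j^2\int D'(\tau)^2d\tau\sim2\log p.$$
The squared signal-to-noise ratio of the usual estimator at the single level $\tau$ is $nE\tilde Z_j^2D(\tau)^2/\{\tau(1-\tau)\}$. Since $\int D'^2\ge4\sup D^2/\delta$, the continuum carries at least $4\tau(1-\tau)/\delta$ times as much information. For an impact range of length $0.2$, this is five times the information at the median.

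### 4.3 A binary covariate

Let $p$ be fixed, let $\delta=n^{-\theta}$ with $1/2<\theta<1$, and let $W$ be a single binary covariate. Suppose its more informative group carries a fraction $\pi$ of $I$. By (8), the boundary is
$$nI\int\beta_j'^2\sim\min\{4\theta-1,\ 2\theta/\pi\}\log n.$$
A second transition occurs at $\pi=2\theta/(4\theta-1)$. Beyond it, the optimal search discards the other group, because aligning the two groups costs more than the extra observations contribute.

## 5 Concluding remarks

A continuum of quantile levels holds far more information about partial effects than the size of the check loss reveals. Formula (8) gives the exact amount of signal needed, and one selector attains it at all widths and for all shapes covered by Corollary 1.

The results have limits. The model size is bounded, the covariates are bounded, and C3 requires some knowledge of their distribution. The matching constants are proved when the tested covariates have conditional means affine in $W$, although Theorems 1 and 2 do not need this. We do not prove that the term $2d_0\log p$ is necessary. It is negligible for fixed $p$ and absent when every covariate in $S$ exceeds the threshold of Theorem 1(ii). Finally, the search is exhaustive and the asymptotics are slow. We have not studied computation or finite sample performance.

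## Appendix

The constants $C,c>0$ may change from line to line. They depend only on the fixed objects in the relevant statement. Note that $K^C=o(\ell^\kappa)$ for every $\kappa>0$.

C2 gives $\|\beta(\tau)-\beta(u)\|_1\le L|\tau-u|$. For $x\in\mathcal X$, call $\{x^\top\beta(u):u\in\Delta\}$ the *band*. For $y$ in the band, let $F(y\mid x)$ be the unique $u$ with $x^\top\beta(u)=y$. There $F$ is the conditional distribution function of $Y$. It is $L$-Lipschitz in $y$, and it does not depend on $z_j$ when $j\notin S_T$.

We use the following standard inequality. Suppose a class $\mathcal G$ is bounded by $B$, and its $L^2(Q)$ covering numbers at radius $\eta B$ are at most $(M/\eta)^v$ for all probability measures $Q$ and $0<\eta<1$, where $M\ge e$ and $v\ge1$. Then, with probability at least $1-e^{-x}$, every $g\in\mathcal G$ satisfies
$$|P_ng-Eg|\le C\{(tEg^2/n)^{1/2}+Bt/n\},\qquad t=v\log(Mn)+x.\tag{11}$$
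This is Talagrand's inequality with the moment bound for such classes (Giné and Guillou, 2001), applied on dyadic ranges of $Eg^2$.

### Preliminary lemmas

**Lemma 1.** *Under C1 and C2, with probability tending to one, $\sup_{\Delta_n}\|\hat\beta-\beta\|\le r_n$. On this event,*
$$\{j\ge1:\sup\nolimits_{\Delta_n}|\beta_j|>2r_n\}\subset\hat S_0\subset S_T.$$

*Proof.* Let $D_\tau(v)$ be the average check loss at $\beta(\tau)+v$ minus that at $\beta(\tau)$. Then
$$D_\tau(v)=\int_0^1P_n\big[X^\top v\,(1\{Y\le X^\top(\beta(\tau)+uv)\}-\tau)\big]du.$$
Let $\Gamma$ be the supremum of $|(P_n-E)X_j(1\{Y\le X^\top b\}-\tau)|$ over $j\ge0$, over $\tau$, and over $b$ with at most $2s$ nonzero slopes. By (11) and a union bound, $\Gamma=O_p(\sqrt{\ell/n})$.

Suppose $v$ has at most $2s$ nonzero slopes and $\beta(\tau)+v$ stays in the band. C1 and C2 give
$$c\|v\|^2-C\Gamma\|v\|\le D_\tau(v)\le C\|v\|^2+C\Gamma\|v\|.\tag{12}$$
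With probability tending to one, the left side is positive at $\|v\|=r_n$. By convexity, $D_\tau\le0$ on the segment from $0$ to $\hat\beta(\tau)-\beta(\tau)$. That segment is therefore shorter than $r_n$ for every $\tau\in\Delta_n$. ∎

In the upper bound proofs we condition on an auxiliary sample for which the bound in C3 holds. Let $\mathcal P$ be the family of probes obtained by replacing the first constraint in (2) by $\|A_k-\beta(\tau_k)\|\le2Kr_n$. This family is nonrandom, and on the event of Lemma 1 it contains every probe. For large $n$, all of its planes lie in the band. For a member of $\mathcal P$, put
$$\sigma^2=\max(E\xi^2,\delta/K),\qquad \hat\sigma^2=\max(P_n\xi^2,\delta/K),$$
$$H=\log(p/\delta)+\lambda(\delta)\dim V+|S\setminus S_T|\log p.$$
Note that $H\le C\ell$.

**Lemma 2.** *Every member of $\mathcal P$ satisfies*
$$\sqrt n\,|E\xi-E\tilde Z_jg|/\sigma\le K^C\ell^{-1/2}.\tag{13}$$
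*With probability tending to one, every member also satisfies*
$$|\hat\sigma/\sigma-1|\le K^C\ell^{-1/2},\qquad \sqrt n\,|P_n\xi-E\xi|/\sigma\le(2H+\ell^{2/3}/2)^{1/2}+K^C.\tag{14}$$

*Proof.* **Step 1: the bias.** The $k$th bracket in $g$ has conditional mean
$$F(X^\top A_k\mid X)-F(X^\top A_{k-1}\mid X)-\delta/K.$$
The two constraints on the planes show that this is both $O(Kr_n)$ and $O(K\delta)$. Hence $|E(g\mid X)|\le K^C\min(r_n,\delta)\le K^C\sqrt{r_n\delta}$. By C3, the left side of (13) is at most $K^C\sqrt{nr_n}\,n^{-1/4}/\ell=K^C\ell^{-1/2}$.

**Step 2: the variance.** For fixed $(j,S,V)$, the functions $\xi$ are built from $K+1$ half-space indicators in bounded dimension and at most $K^C$ bounded real parameters. These functions, their squares and their pairwise differences therefore satisfy the hypothesis of (11) with $B,M,v\le K^C$. There are at most $n^C$ triples $(j,S,V)$. So, with probability tending to one, (11) holds for all these classes with $t\le K^C\ell$.

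Since $E\xi^4\le K^C\sigma^2$ and $n\delta\ge\ell^2$, we obtain $|P_n\xi^2-E\xi^2|\le K^C\sigma^2\ell^{-1/2}$. This proves the first part of (14).

**Step 3: counting probes.** Fix $(j,S,V)$ and a dyadic range $\delta\in(\delta_0/2,\delta_0]$. Let $\Pi_V$ be the orthogonal projection onto the span of $\{(1,z):z\in V\}$, which has dimension $\dim V+1$. The function $g$ depends on $A_k$ only through $\Pi_VA_k$.

Divide the probes into cells as follows. Record $\delta/\delta_0$ and the coefficients of $\psi$ to accuracy $\ell^{-2}$, and record each $\Pi_VA_k$ to accuracy $e_0=\delta_0/\ell^2$.

The vector $\Pi_VA_0$ lies within $2Kr_n$ of a curve of length at most $L$. This tube meets at most
$$Ce_0^{-1}(1+Kr_n/e_0)^{\dim V}$$
grid cubes of side $e_0$. Given the cube of $\Pi_VA_0$, the second constraint in (2) leaves at most $(K\ell^2)^C$ cubes for each other plane. Because $\log\ell\le K$, the number of cells is at most
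$$\delta_0^{-1}\exp\{\lambda(\delta_0)\dim V+K^C\}.\tag{15}$$

**Step 4: the maximum.** Choose one member of $\mathcal P$ from each nonempty cell. Bernstein's inequality shows that, outside an event of probability $2\exp(-H-\ell^{2/3}/4)$, it satisfies
$$\sqrt n\,|P_n\xi-E\xi|/\sigma\le(2H+\ell^{2/3}/2)^{1/2}+K^C\ell/\sqrt{n\delta}.$$
There are $p$ choices of $j$, and at most $\ell^C$ flats and dyadic ranges for each $S$. Also $\sum_Sp^{-|S\setminus S_T|}\le2^se$. By (15), the exceptional probabilities sum to at most $\exp(K^C-\ell^{2/3}/4)$, which tends to zero.

Two functions $\xi,\xi^*$ in the same cell satisfy $E(\xi-\xi^*)^2\le K^C\delta/\ell^2$, because the density is bounded on the band. Their values of $\sigma$ thus have ratio $1+O(K^C/\ell)$. By (11),
$$\sqrt n\,|(P_n-E)(\xi-\xi^*)|/\sigma\le K^C(\ell^{-1/2}+\ell/\sqrt{n\delta}).$$
Their values of $H$ differ by $o(1)$. Since $n\delta\ge\ell^2$, the second part of (14) follows. ∎

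**Lemma 3.** *Fix $z_{-j}$ and $y$, and write $Q(u\mid z)=x^\top\beta(u)$ for the point $x$ with $x_j=z$. Suppose $y$ is in the band for every $z\in[-1,1]$, and put $\varphi(z)=F(y\mid x)$. Then*
$$\varphi(z)-\varphi(z^*)=(z^*-z)\,\beta_j(\varphi(z))/\bar q,\tag{16}$$
*where $\bar q\in[1/L,L]$ is the average of $\partial_uQ(u\mid z^*)$ between $\varphi(z)$ and $\varphi(z^*)$.*

*Proof.* Put $u=\varphi(z)$ and $u^*=\varphi(z^*)$. Since $Q(u\mid z)=y=Q(u^*\mid z^*)$,
$$Q(u\mid z^*)-Q(u^*\mid z^*)=(z^*-z)\beta_j(u).$$
This is (16). If $u=u^*$, both sides vanish and any value of $\bar q$ may be used. ∎

We combine (16) with the identity
$$E\{\tilde Z_j\varphi(Z_j)\mid Z_{-j}\}=\tfrac12E\big[(Z_j-Z_j^*)\{\varphi(Z_j)-\varphi(Z_j^*)\}\mid Z_{-j}\big],\tag{17}$$
where $Z_j^*$ is a conditionally independent copy of $Z_j$.

### Proof of Theorem 1

Work on the events of Lemmas 1 and 2. Part (ii) follows from Lemma 1.

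**Part I: no false selection.** Let $j\notin S_T$. For every probe for $j$, the conditional mean $E(g\mid X)$ is a function of $Z_{-j}$. Hence $E\tilde Z_jg=0$. By (13) and (14),
$$\sqrt R\le(2H+\ell^{2/3}/2)^{1/2}+K^C<(2H+\ell^{2/3})^{1/2}$$
for large $n$, because the two square roots differ by at least $c\ell^{1/6}$. Since $\hat S_0\subset S_T$, we have $2H+\ell^{2/3}\le\mathrm{pen}$. This proves (i).

**Part II: partial effects.** Let $j,a,b$ be as in (iii). By (ii), we may assume $\sup_{\Delta_n}|\beta_j|\le2r_n$.

Use the interval with endpoints $a$ and $b$, and take $S=S_T\setminus\{j\}$, $V=\mathbb R^S$ and $\psi=1$. Let $A_k$ be $\beta(\tau_k)$ with its $j$th entry set to zero. This is a probe for large $n$. The sum defining $g$ telescopes, so $\sigma^2\le C\delta$.

At the endpoint $a$, the plane is the true quantile plane. It therefore contributes nothing to $E\tilde Z_jg$.

At the endpoint $b$, apply Lemma 3 with $y=Q(b\mid0)$, so that $\varphi(0)=b$. Using (16) for the pair $(0,z)$ in both orders gives $\beta_j(\varphi(z))/\beta_j(b)\ge L^{-2}$. By (16) again, all difference quotients of $\varphi$ have the sign of $-\beta_j(b)$ and modulus at least $|\beta_j(b)|/L^3$. Then (17) gives $|E\tilde Z_jg|\ge|\beta_j(b)|/L^4$.

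Lemma 2 now yields
$$\sqrt R\ge c|\beta_j(b)|\sqrt{n/\delta}-C\sqrt\ell.$$
Since $\mathrm{pen}\le C\ell$, we have $R>\mathrm{pen}$ when $C_0$ is large enough. ∎

### Proof of Theorem 2

**Step 1: reductions.** By Theorem 1(ii), we may assume $\sup_{\Delta_n}|\beta_j|\le2r_n$. If $m/\delta>\ell^{-1/2}$, then $nm^2/\delta\ge\ell^2$. In that case Theorem 1(iii) applies to $a$ and a maximizer of $|\beta_j|$ on $U$. So we may also assume $m/\delta\le\ell^{-1/2}$.

Let $V^*$ be the affine hull of those among the first $\lceil\ell\rceil$ auxiliary vectors $Z_S$ that lie in $V$. In any finite list of points of $\mathbb R^S$, at most $s+1$ lie outside the affine hull of the others. By exchangeability,
$$\Pr(Z_S\in V\setminus V^*)\le(s+1)/\ell,$$
where the probability includes the auxiliary sample. Thus $J(V^*)=J(V)-o_p(1)$. Moreover $\dim V^*\le\dim V$, and $V^*\in\mathcal V_S$ whenever it is nonempty. After decreasing $\epsilon$, we may therefore assume $V\in\mathcal V_S$.

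**Step 2: the probe.** Write $G=\partial_t(fh)$ and fix a small $\eta>0$. Approximating $h'$ in $L^2$ by a continuous function and applying the Weierstrass theorem gives a fixed polynomial $\psi$ with
$$\sup_{z_S}\int_0^1(\psi-G)^2dt\le\eta^2.$$
Use the interval $[a,a+\delta]$. Let $A_k$ be $\beta(\tau_k)$ with all entries outside $\{0\}\cup S$ set to zero. By P2 and Lemma 1, this is a probe with probability tending to one. Uniformly over $x\in\mathcal X$ and $k$,
$$F(x^\top A_k\mid x)=\tau_k+O(m+\delta/\ell)=\tau_k+o(\delta/K).\tag{18}$$

**Step 3: its mean and variance.** Apply Lemma 3 with $y=x^\top A_k$. By (18), P1 and P3, the factor $\beta_j(\varphi(z))/\bar q$ equals $m\{(fh)(k/K,z_S)+o(1)\}$ uniformly. Hence (17) gives
$$E\{\tilde Z_jF(X^\top A_k\mid X)\mid Z_{-j}\}=-m\operatorname{Var}(Z_j\mid Z_{-j})\{(fh)(k/K,Z_S)+o(1)\}.$$
Insert this in the definition of $g$. The error terms contribute $o(m)$ after summation by parts, since $\psi$ has bounded variation in $t$. Therefore
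$$E\tilde Z_jg=-m\Big(E\Big[\tilde Z_j^2\,1\{Z_S\in V\}\int_0^1\psi G\,dt\Big]+o(1)\Big).$$

By (18), the $K$ layers are disjoint, and each has conditional probability $(1+o(1))\delta/K$. Together with C3, this gives
$$\sigma^2\le\delta\Big(E\Big[\tilde Z_j^2\,1\{Z_S\in V\}\int_0^1\psi^2dt\Big]+o(1)\Big).$$
Since $J(V)\ge\epsilon$, the choice of $\psi$ implies
$$n(E\tilde Z_jg)^2/\sigma^2\ge\{1-C\eta-o(1)\}(nm^2/\delta)J(V),$$
with $C$ independent of $\eta$.

**Step 4: conclusion.** This probe does not depend on the main sample, so Chebyshev's inequality gives $\sqrt n(P_n\xi-E\xi)/\sigma=O_p(1)$. Lemma 2 controls the bias and gives $\hat\sigma/\sigma\to1$. Lemma 1 gives $|S\setminus\hat S_0|\le d_0$. The right side of (5) tends to infinity. For small enough $\eta$, it follows that $R>\mathrm{pen}$ with probability tending to one. ∎

### Proof of Theorem 3

Give $j$, $a$ and $\gamma$ independent uniform distributions on their ranges. Put
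$$H(V)=\log(p/\delta)+\lambda(\delta)\dim V,$$
so that $\kappa\ell\le H(V)\le C\ell$. The hypothesis implies
$$nm^2/\delta\le C\ell,\qquad m/\delta\le C/\ell,\qquad \frac{nm^2}{2\delta}J(V)\le(1-\epsilon)H(V)\ \text{ for every flat }V.\tag{19}$$
In this proof, $x=(1,w)$. We regard $\beta^\circ$ as a vector in $\mathbb R^{d+1}$, and give $\gamma$ a zero intercept when adding it to $\beta^\circ$.

**Step 1: the likelihood ratios.** Let $f_0$, $f_\gamma$ and $f_\omega$ be the conditional densities on the band given by the first term, the first two terms and all three terms of (7). Write
$$dP_\omega/dP_0=1+r_\omega,\qquad r_\omega=\frac{f_\gamma-f_0}{f_0}+b_\omega,\qquad b_\omega=\frac{f_\omega-f_\gamma}{f_0},$$
with $r_\omega=0$ off the band. We have $E_0(r_\omega\mid X)=0$. The first part of $r_\omega$ is uniformly $O(\varrho)$, because $\beta^\circ$ and $\chi$ are smooth. The function $b_\omega$ vanishes outside the layer
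$$x^\top\{\beta^\circ(a)+\gamma\}\le y\le x^\top\{\beta^\circ(a+\delta)+\gamma\}.\tag{20}$$

On this layer, put $q(u)=x^\top\{\beta^\circ(u)+\gamma\}$, $h_a(u)=h\{(u-a)/\delta\}$ and $q_\zeta=q+\zeta h_a$. Differentiating $q_\zeta(q_\zeta^{-1}(y))=y$ shows that the log density corresponding to $q_\zeta$ has $\zeta$-derivative
$$-(h_a/q_\zeta')'\big(q_\zeta^{-1}(y)\big).$$
For $|\zeta|\le Cm$, this is $O(1/\delta)$ and differs from its value at $\zeta=0$ by $O(m/\delta^2)$. Here we use $h\in C^2$ and $q\in C^3$. Integrating up to $\zeta=m\tilde Z_j$ gives, on the layer,
$$b_\omega=-m\tilde Z_j\,\frac{f_\gamma}{f_0}\,(h_a/q')'\big(q^{-1}(Y)\big)+O(m^2/\delta^2).\tag{21}$$
In particular $|b_\omega|\le Cm/\delta$ and $nE_0b_\omega^2\le C\ell$.

Since $n\varrho^2=\ell^{-2}$, the Cauchy–Schwarz inequality gives, for any set $B$ and any $\omega,\omega^*$,
$$nE_0[r_\omega r_{\omega^*}1\{W\in B\}]=nE_0[b_\omega b_{\omega^*}1\{W\in B\}]+o(1).\tag{22}$$
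Changing variables to $u=q^{-1}(y)$ in (21) gives
$$nE_0[r_\omega^21\{W\in V\}]=(nm^2/\delta)J(V)+o(\ell).\tag{23}$$
These estimates are uniform.

**Step 2: the overlap of two layers.** Write $\nu$ as a countable sum $\sum_i\nu_i$, where $\nu_i$ is carried by a flat $V_i$ and gives no mass to any proper subflat of $V_i$. Such a decomposition is obtained by removing first the atoms, then the lines with positive remaining mass, and so on.

Fix $\eta>0$, and keep $N$ components whose total mass is at least $1-\eta$. Let $\mathcal F$ be the finite family of affine hulls of nonempty unions of $V_1,\dots,V_N$. Define $\Pi_V$ as in Lemma 2.

The layers (20) for $\omega$ and $\omega^*$ can meet above $w$ only if
$$|x^\top D|\le L\delta,\qquad D=\beta^\circ(a)+\gamma-\beta^\circ(a^*)-\gamma^*.$$
By compactness, $\nu_i(|x^\top v|\le\zeta)\to0$ as $\zeta\to0$, uniformly over unit vectors $v$ in the range of $\Pi_{V_i}$. So there is a constant $M$ such that, for each $i\le N$ and each $D$,
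$$\|\Pi_{V_i}D\|\le M\delta\qquad\text{or}\qquad\nu_i(|x^\top D|\le L\delta)\le\eta/N.$$
Let $V(D)$ be the affine hull of the $V_i$ for which the first inequality holds. It may be empty. Then
$$\nu\{w\notin V(D):|x^\top D|\le L\delta\}\le2\eta.\tag{24}$$
If $V(D)$ is nonempty, equivalence of norms gives $\|\Pi_{V(D)}D\|\le M_\eta\delta$.

We claim that, for $V\in\mathcal F$ and independent $\omega,\omega^*$,
$$\Pr\{j=j^*,\ V(D)=V\}\le C_\eta\ell^{d+1}e^{-H(V)}.\tag{25}$$
The event $j=j^*$ has probability at most $C/p$ and is independent of $D$. Fix $\omega$. The flat $V$ contains a point of the cube. By C2 at that point, $\|\Pi_VD\|\le M_\eta\delta$ confines $a^*$ to an interval of length $C_\eta(\delta+\varrho)$. If $\delta\ge\varrho$, this has probability at most $C_\eta\ell\delta$, and (25) follows because $e^{\lambda(\delta)}\le\ell$.

Now let $\delta<\varrho$. The vector $\beta^\circ(a^*)+\gamma^*$ has density at most $C\ell\varrho^{-d}$, since the intercept of $\beta^\circ$ has derivative at least $1/L$. This vector is confined to a ball of radius $C_\eta\varrho$, and its projection under $\Pi_V$ to a ball of radius $M_\eta\delta$. The resulting set has volume at most $C_\eta\delta^{\dim V+1}\varrho^{d-\dim V}$. Its probability is therefore at most $C_\eta\ell\delta(\delta/\varrho)^{\dim V}$, which proves (25).

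**Step 3: truncation.** For a set $B\subset\mathbb R^d$, define
$$\mathcal L_\omega^B=\prod_{i:W_i\in B}\{1+r_\omega(Y_i,X_i)\},\qquad \mathcal L_\omega=\mathcal L_\omega^{\mathbb R^d}.$$
Let $\mathcal E_\omega$ be the event that $\log\mathcal L_\omega^V\le(1-\epsilon/2)H(V)$ for every $V\in\mathcal F$.

We have $\sup|r_\omega|\to0$ and $E_0(r_\omega\mid X)=0$. Under $P_\omega$, the mean of $\log\mathcal L_\omega^V$ is therefore $(1/2+o(1))$ times the left side of (23), and its variance is $O(\ell)$. By (19), the mean is at most $(1-\epsilon)H(V)+o(\ell)$. Since $H(V)\ge\kappa\ell$, Chebyshev's inequality gives $P_\omega^n(\mathcal E_\omega)\to1$ uniformly in $\omega$.

Let $T$ be the average over $\omega$ of $\mathcal L_\omega1_{\mathcal E_\omega}$. Then $E_0T\to1$, and $T$ differs from the mixture likelihood ratio by $o(1)$ in $L^1(P_0^n)$. It remains to show that $E_0T^2\le1+o(1)$.

**Step 4: the second moment.** Call a pair $(\omega,\omega^*)$ *close* if $j=j^*$ and $|a-a^*|\le C(\delta+\varrho)$. Take $C$ large enough that the layers are disjoint whenever this inequality fails. Close pairs have probability at most $C\ell(\delta+\varrho)/p\le n^{-c}$, where $c>0$ does not depend on $\eta$.

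For disjoint layers, $b_\omega b_{\omega^*}=0$. If $j\ne j^*$, then on the band $Z_j$ and $Z_{j^*}$ are conditionally independent given $(Y,W)$ under $P_0$. The leading term of (21) has conditional mean zero, so
$$n|E_0b_\omega b_{\omega^*}|\le Cn\delta(m/\delta)^4\le C/\ell.$$
By (22), every pair that is not close thus satisfies
$$E_0\mathcal L_\omega\mathcal L_{\omega^*}=(1+E_0r_\omega r_{\omega^*})^n\le1+o(1).$$

For a close pair, put $V=V(D)$, with the convention $H(\emptyset)=0$. Bound $\mathcal L_\omega^V$ using $\mathcal E_\omega$. Then (19), (22) and (24) give
$$\begin{aligned}
E_0[\mathcal L_\omega1_{\mathcal E_\omega}\mathcal L_{\omega^*}]
&\le e^{(1-\epsilon/2)H(V)}\big(1+E_0[r_\omega r_{\omega^*}1\{W\notin V\}]\big)^n\\
&\le2e^{(1-\epsilon/2)H(V)}n^{C\eta},
\end{aligned}$$
where $C$ does not depend on $\eta$. By (25), the contribution of close pairs to $E_0T^2$ is at most
$$2n^{C\eta}\Big\{n^{-c}+C_\eta\ell^{d+1}\sum_{V\in\mathcal F}e^{-\epsilon H(V)/2}\Big\}.$$
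Since $H(V)\ge\kappa\ell$, this tends to zero when $\eta$ is small enough.

Thus $T\to1$ in $L^2(P_0^n)$, and the total variation distance tends to zero. A selector that returns $\{1,\dots,d\}$ with probability tending to one under $P_0$ does the same under the mixture, and hence along some sequence of its components. ∎

### Proof of Corollary 1

Part (ii) follows from Theorem 3.

For (i), take any sequence of models in the family. Conditions C1, C2 and $E\tilde Z_j^2\ge1/L$ for $j>d$ hold after enlarging $L$. Theorem 1 shows that, with probability tending to one, $\hat S$ contains $1,\dots,d$ and no irrelevant covariate.

Under $P_\omega$, choose $V$ attaining (8) up to a factor $1+o(1)$. Every numerator in (8) lies between $2\kappa\ell$ and $C\ell$. Hence $J(V)$ is bounded away from zero, and the term $\ell^{2/3}$ in (5) is negligible. Theorem 2, with $d_0=0$ and a smaller $\epsilon$, gives $\Pr(j\in\hat S)\to1$. Since the sequence was arbitrary, the convergence is uniform. ∎

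### Proof of Proposition 1

Restrict (12) to vectors supported on $\{0\}\cup S_T$. The class defining $\Gamma$ then has bounded complexity, so $\Gamma=O_p(n^{-1/2})$. For $\tau\in\Delta_0$, (12) holds on a ball of fixed radius.

With probability tending to one, its lower bound and convexity give $\min_vD_\tau(v)\ge-C\Gamma^2$. Apply its upper bound to the vector $v$ that deletes the $j$th coefficient. This gives
$$0\le\hat\sigma(S_T\setminus\{j\},\tau)-\hat\sigma(S_T,\tau)\le C\{\beta_j(\tau)^2+\Gamma^2\}.$$

By C2 and (11), with probability tending to one, a fixed positive fraction of the residuals $Y_i-X_i^\top\beta(\tau)$ exceed a fixed positive constant, uniformly in $\tau\in\Delta_0$. Together with the bound on $\min_vD_\tau(v)$, this keeps $\hat\sigma(S_T,\tau)$ bounded away from zero. The inequality $\log(1+u)\le u$ completes the proof. ∎
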